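\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hTheta}{\widehat{\Theta}}
\newcommand{\hbeta}{\widehat{\beta}}

\title{Adaptive global thresholding on the sphere: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, elementary proof of Durastanti's bound for the $L^p$-risk of the global thresholding needlet estimator over Besov balls $\mathcal B^s_{r,q}(R)$, $p\le r$. It rests on one moment inequality for sums of $U$-statistics, obtained by induction on their order. The proof covers every even $p$, and every other $p$ for which $r$ is at least the next even integer. In all the remaining cases we show that the bound is false for the original, interpolated, threshold statistic. A modified statistic, equal to the original one for even $p$, yields the bound for all $1\le p\le r$.
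\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main theorem of Durastanti \cite{D}, on adaptive nonparametric regression over the sphere $\Sd$ by global thresholding of needlet coefficients.

The observations are $(X_1,Y_1),\ldots,(X_n,Y_n)$, with
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad \sup_{x\in\Sd}|f(x)|\le M .
\end{equation}
The $X_i$ are independent and uniform on $\Sd$. The errors $\varepsilon_i$ are i.i.d., centered, sub-Gaussian and independent of the $X_i$. We write $\sigma^2$ for their variance.

\subsection{An overview of the literature}

Thresholding wavelet coefficients one at a time gives minimax rates up to logarithmic factors; see Donoho et al.\ \cite{DJKP}. Global thresholding keeps or discards whole resolution levels. It goes back to Efromovich \cite{Ef} and to Kerkyacharian et al.\ \cite{KPT}, who estimated the $\ell_p$-energy of a level by a $U$-statistic.

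On the sphere, the role of wavelets is played by the needlets of Narcowich et al.\ \cite{NPW}. Local needlet thresholding was studied by Baldi et al.\ \cite{BKMP} for densities, by Monnier \cite{Mo} for regression functions, and recently by Durastanti and Shevchenko \cite{DS} for variance functions. Durastanti treated block thresholding in \cite{Db} and carried the method of \cite{KPT} over to needlets in \cite{D}. We know of no other proof of the theorem of \cite{D}.

\subsection{Main results}

Let $\{\psi_{j,k}:j\ge0,\ 1\le k\le K_j\}$ be needlets with scale parameter $B>1$, and write $f=\sum_{j,k}\beta_{j,k}\psi_{j,k}$. For an integer $0\le h\le n$, an unbiased estimator of $\beta_{j,k}^h$ is
\[
U_{j,k}(h)=\binom nh^{-1}\sum_{A\subset\{1,\ldots,n\},\ |A|=h}\ \prod_{i\in A}Y_i\psi_{j,k}(X_i).
\]
Put $\hbeta_{j,k}=U_{j,k}(1)$ and $J_n=\lfloor\log_Bn^{1/d}\rfloor$. The estimator of \cite{D} is
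\begin{equation}\label{est}
\hat f_n=\sum_{j=0}^{J_n}\tau_j\sum_{k=1}^{K_j}\hbeta_{j,k}\psi_{j,k},
\qquad
\tau_j=\mathbf 1\{\hTheta_j(p)\ge B^{dj}n^{-p/2}\},
\end{equation}
where $\hTheta_j(h)=\sum_kU_{j,k}(h)$ for even $h\geq 0$. Throughout, $m$ is the smallest even integer with $m\ge p$, and $\delta=(m-p)/2$. When $p$ is not even, \cite[Remark 3.5]{D} interpolates:
\begin{equation}\label{interp}
\hTheta_j(p)=\{\hTheta_j(m-2)\}_+^{\delta}\,\{\hTheta_j(m)\}_+^{1-\delta}.
\end{equation}
We have inserted positive parts because a $U$-statistic can be negative. All our proofs apply unchanged if absolute values are used instead. We also consider the modified statistic
\begin{equation}\label{modified}
\hTheta_j^*(p)=\sum_{k=1}^{K_j}\min\bigl\{n^{(m-p)/2}U_{j,k}(m),\ |U_{j,k}(m)|^{p/m}\bigr\},
\end{equation}
which equals $\hTheta_j(p)$ when $p$ is even. Neither statistic involves $s$, $r$, $q$, $R$, $M$ or $\sigma$.

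Let $\F$ be the set of functions in the Besov ball $\mathcal B^s_{r,q}(R)$ which obey the bound in Eq.~\eqref{model}.

\begin{theorem}\label{main}
Let $1\le p\le r<\infty$, $1\le q\le\infty$ and $s,R,M>0$. Assume that either
\begin{itemize}
\item[(i)] $\hat f_n$ is given by Eq.~\eqref{est} and $r\ge m$, which is automatic when $p$ is even; or
\item[(ii)] $\hat f_n$ is given by Eq.~\eqref{est} with $\hTheta^*_j(p)$ in place of $\hTheta_j(p)$.
\end{itemize}
Then there is a constant $C$ such that, for all $n\ge m$,
\[
\sup_{f\in\F}\E\|\hat f_n-f\|_{L^p}^p\le Cn^{-sp/(2s+d)}.
\]
\end{theorem}

Theorem 1.1 of \cite{D} asserts this bound for the estimator \eqref{est} when $d/p\le s<r+1$, without the condition $r\ge m$. The restrictions on $s$ are thus unnecessary. The condition $r\ge m$, however, cannot be dropped.

\begin{theorem}\label{lower}
Let $1\le p\le r<m$, $1\le q\le\infty$, $s\ge d/r$ and $R,M,\sigma>0$. Let $\hat f_n$ be given by Eqs.~\eqref{est} and \eqref{interp}. Then there are $c,\gamma>0$ such that, for all large $n$,
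\[
\sup_{f\in\F}\E\|\hat f_n-f\|_{L^p}^p\ge cn^{\gamma-sp/(2s+d)}.
\]
\end{theorem}

So part (i) of Theorem~\ref{main} proves the statement of \cite{D} for every $(p,r,q,s)$ for which it is true, and part (ii) repairs it for all the others.

\subsection{Comparison with other results}

The proof in \cite{D}, modelled on \cite{KPT}, expands the raw and the centered moments of $\hTheta_j(p)$ over all patterns of coinciding sample indices (Propositions 3.3 and 3.4 there). It also needs a bound for integrals of products of needlets, a separate bound for the moments of $\hbeta_{j,k}$, and a further expansion for non-even $p$. The risk is then split into four terms, which are split again.

Here these five auxiliary estimates are replaced by Proposition~\ref{moment}. The statistic $U_{j,k}(h)$ is affine in each $Y_i\psi_{j,k}(X_i)$, and the slope is a statistic of the same kind and of order $h-1$. Each martingale increment of $\sum_kU_{j,k}(h)$ therefore involves one \emph{linear} combination of needlets, evaluated at one sample point. No index patterns are counted, and no products of needlets appear. The only external input is the standard bound \eqref{synth} for the norm of such a combination, which \cite{D} uses as well.

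The tools themselves are classical. Lemma~\ref{mart} is a special case of the Burkholder--Rosenthal inequality \cite{Bu}. We prove it by a Taylor expansion, in the manner of Dharmadhikari et al.\ \cite{DFJ}. Revealing one observation at a time is the usual route to inequalities of Efron--Stein type \cite{ES}, and general moment inequalities for $U$-statistics are obtained by iteration over the order in Gin\'e et al.\ \cite{GLZ}. Reducing an $L^p$-risk bound to a moment bound and a deviation bound is also standard. See Chesneau \cite{Ch}, who treats a block estimator whose threshold constant must be taken large enough. The choice of signs in the proof of Theorem~\ref{lower} is the argument of Bang's lemma \cite{Ba}.

\subsection{Plan of the paper}

Section~\ref{sec:prel} recalls needlets and Besov spaces. Section~\ref{sec:global} states the auxiliary results. Section~\ref{sec:proofs} contains the proofs. Its last subsection concerns only Theorem~\ref{lower}.

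\section{Preliminaries}\label{sec:prel}

The uniform measure on $\Sd$ is normalized to have mass one, so that $\hbeta_{j,k}$ is unbiased. We write $\|\cdot\|_{L^a}$ for norms of functions on $\Sd$, and $\|Z\|_a=(\E|Z|^a)^{1/a}$ for random variables. The positive constants $c,C$ may depend on the needlet system, the law of the errors, $R$, $M$ and the fixed exponents, but never on $n$, $j$, $k$ or $f$. The notation $x\approx y$ means $cy\le x\le Cy$.

\subsection{Harmonic analysis on $\Sd$ and spherical needlets}

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, so that $\dim\mathcal H_\ell\approx\ell^{d-1}$ for $\ell\ge1$. Let $P_\ell(x,y)$ be the kernel of the orthogonal projection onto $\mathcal H_\ell$. Take a smooth window $b$, supported in $[B^{-1},B]$, with $\sum_{j\ge0}b^2(\ell/B^j)=1$ for $\ell\ge1$. The needlets of \cite{NPW} are
\[
\psi_{j,k}(x)=\sqrt{\lambda_{j,k}}\sum_\ell b(\ell/B^j)P_\ell(x,\xi_{j,k}),\qquad 1\le k\le K_j .
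\]
The cubature points $\xi_{j,k}$ and weights $\lambda_{j,k}$ are chosen so that $K_j\approx B^{dj}$, $\lambda_{j,k}\approx B^{-dj}$ and
\begin{equation}\label{kernel}
\sum_k\psi_{j,k}(x)\psi_{j,k}(y)=\sum_\ell b^2(\ell/B^j)P_\ell(x,y).
\end{equation}
As in \cite{D}, we take $f$ to be the sum in $L^2$ of its needlet series, with $\beta_{j,k}=\langle f,\psi_{j,k}\rangle$. This holds whenever $f$ has mean zero. A nonzero mean is covered by adjoining the constant function $1$ to level $0$, which affects none of the proofs.

For $1\le a\le\infty$, real numbers $w_k$ and $g\in L^a$,
\begin{align}
\Bigl\|\sum_kw_k\psi_{j,k}\Bigr\|_{L^a}&\le CB^{dj(1/2-1/a)}\|(w_k)_k\|_{\ell_a},\label{synth}\\
B^{dj(1/2-1/a)}\|(\langle g,\psi_{j,k}\rangle)_k\|_{\ell_a}&\le C\|g\|_{L^a}.\label{anal}
\end{align}
Moreover, $\|\psi_{j,k}\|_{L^2}\ge c$ for large $j$. See \cite[Lemma 2 and Eq.~(12)]{BKMP}, where $B=2$; the value of $B$ is immaterial. Theorem~\ref{main} uses only the expansion of $f$, the relation $K_j\approx B^{dj}$ and Eq.~\eqref{synth}. It therefore also holds for any window of finite smoothness for which Eq.~\eqref{synth} is valid.

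\subsection{Besov spaces on the sphere}

The ball $\mathcal B^s_{r,q}(R)$ consists of the functions $f$ with
\[
\|f\|_{L^r}+\Bigl\|\Bigl(B^{j\{s+d(1/2-1/r)\}}\|(\beta_{j,k})_k\|_{\ell_r}\Bigr)_{j\ge0}\Bigr\|_{\ell_q}\le R .
\]
If $s>d/r$, Eq.~\eqref{synth} shows that this ball is bounded in $L^\infty$. In that case $\F$ is the whole ball for a suitable $M$.

\section{Global thresholding with spherical needlets}\label{sec:global}

\subsection{The regression model}

We work at one level $j$ at a time and measure coefficients in units of $n^{-1/2}$. Set
\[
N=B^{dj},\qquad \theta_k=\sqrt n\,\beta_{j,k},\qquad t_h=\sum_k|\theta_k|^h,\qquad t_0=K_j .
\]
The usual comparisons between $\ell_h$-norms read
\begin{equation}\label{norms}
t_{h'}^{1/h'}\le t_h^{1/h},\qquad (t_h/N)^{1/h}\le C(t_{h'}/N)^{1/h'}\qquad(1\le h\le h').
\end{equation}
In particular, every $f\in\F$ satisfies
\begin{equation}\label{besov}
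(N/n)^{1/2}(t_h/N)^{1/h}\le CB^{-js}\qquad(1\le h\le r).
\end{equation}
Since $f$ is bounded and the errors have all moments, we also have, for $1\le a<\infty$,
\begin{equation}\label{noise}
\E|Y_ig(X_i)|^a\le C\|g\|_{L^a}^a .
\end{equation}

\subsection{The estimation procedure}

Write $u_{h,k}=n^{h/2}U_{j,k}(h)$, so that $\E u_{h,k}=\theta_k^h$. The following lemma is used only to prove the proposition after it.

\begin{lemma}\label{mart}
Let $a\ge2$, and let $D_1,\ldots,D_n$ be martingale differences for a filtration $(\G_i)$. Suppose that $\E(|D_i|^\nu\mid\G_{i-1})\le V_i^\nu/n$ for $\nu\in\{2,a\}$, where $V_i\ge0$ and $\|V_i\|_a\le v$. Then $\|D_1+\cdots+D_n\|_a\le Cv$, with $C$ depending only on $a$.
\end{lemma}

\begin{proposition}\label{moment}
Fix an integer $h\ge1$ and a real $a\ge1$. For $n\ge h$, $j\le J_n$ and all real numbers $w_k$,
\[
\Bigl\|\sum_kw_k(u_{h,k}-\theta_k^h)\Bigr\|_a^2\le C\sum_kw_k^2(1+|\theta_k|)^{2h-2}.
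\]
\end{proposition}

Taking $h=1$ and a single nonzero weight gives
\begin{equation}\label{coef}
\|\hbeta_{j,k}-\beta_{j,k}\|_a\le Cn^{-1/2}\qquad(j\le J_n).
\end{equation}

\subsection{The threshold}

The next result says that a large level is rarely discarded and a small level is rarely kept. Put $\kappa=m$ if $\tau_j$ is defined by $\hTheta_j(p)$, and $\kappa=p$ if it is defined by $\hTheta^*_j(p)$. In both cases of Theorem~\ref{main} we have $\kappa\le r$.

\begin{proposition}\label{select}
There is a constant $\eta>0$ such that, for $n\ge m$ and $j\le J_n$,
\begin{itemize}
\item[(a)] $t_p\Pr(\tau_j=0)\le CN$;
\item[(b)] $\Pr(\tau_j=1)\le CN^{-2p}$ whenever $t_\kappa\le\eta N$.
\end{itemize}
\end{proposition}

\begin{remark}
The statistic \eqref{interp}, multiplied by $n^{p/2}$, estimates $t_{m-2}^\delta t_m^{1-\delta}$ rather than $t_p$. The former can be much larger when a level has one large coefficient among many small ones. Such a level is then kept although it is mostly noise. This is the mechanism behind Theorem~\ref{lower}.
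\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{main}]
Set $\tau_j=0$ for $j>J_n$, and let
\[
\rho_j=\Bigl(\E\Bigl\|\sum_k(\tau_j\hbeta_{j,k}-\beta_{j,k})\psi_{j,k}\Bigr\|_{L^p}^p\Bigr)^{1/p}.
\]
By Minkowski's inequality, $(\E\|\hat f_n-f\|_{L^p}^p)^{1/p}\le\sum_j\rho_j$. By Eq.~\eqref{synth}, followed by the Cauchy--Schwarz inequality and Eq.~\eqref{coef},
\begin{align}
\rho_j^p&\le CN^{p/2-1}\sum_k\E\bigl\{\tau_j|\hbeta_{j,k}-\beta_{j,k}|^p+(1-\tau_j)|\beta_{j,k}|^p\bigr\}\notag\\
&\le C(N/n)^{p/2}\bigl\{\Pr(\tau_j=1)^{1/2}+(t_p/N)\Pr(\tau_j=0)\bigr\}.\label{level}
\end{align}
Define $J_s$ by $B^{J_s}=C_0n^{1/(2s+d)}$. Since $\kappa\le r$, Eq.~\eqref{besov} lets us fix $C_0$ so large that $t_\kappa\le\eta N$ at every level $j>J_s$. Let $J=\min(J_s,J_n)$, so that $B^J\approx n^{1/(2s+d)}$.

For $j\le J$, Eq.~\eqref{level} and Proposition~\ref{select}(a) give $\rho_j\le C(N/n)^{1/2}$. For $j>J$ we have $\Pr(\tau_j=1)\le CN^{-2p}$, by Proposition~\ref{select}(b) if $j\le J_n$ and trivially otherwise. Eqs.~\eqref{level} and \eqref{besov} then give $\rho_j\le C(nN)^{-1/2}+CB^{-js}$. Summing three geometric series,
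\[
\sum_j\rho_j\le C\bigl\{(B^{dJ}/n)^{1/2}+n^{-1/2}+B^{-Js}\bigr\}\le Cn^{-s/(2s+d)}.\qedhere
\]
\end{proof}

\subsection{Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma~\ref{mart}]
Let $Z_i=D_1+\cdots+D_i$. Taylor's formula gives
\[
|x+y|^a\le|x|^a+a|x|^{a-2}xy+C(|x|^{a-2}y^2+|y|^a).
\]
Take $x=Z_{i-1}$ and $y=D_i$, and condition on $\G_{i-1}$. The linear term has mean zero, and $|x|^{a-2}V_i^2\le|x|^a+V_i^a$. Hence
\[
\E|Z_i|^a\le(1+C/n)\,\E|Z_{i-1}|^a+2Cv^a/n .
\]
Iterating from $Z_0=0$ yields $\E|Z_n|^a\le2Ce^Cv^a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{moment}]
We may assume $a\ge2$. For $I\subset\{1,\ldots,n\}$, let
\[
e_{h,k}(I)=n^{-h/2}\sum_{A\subset I,\ |A|=h}\ \prod_{i\in A}Y_i\psi_{j,k}(X_i),
\qquad F=\sum_kw_ke_{h,k}(I).
\]
The variable $u_{h,k}$ equals $e_{h,k}(\{1,\ldots,n\})$ times the factor $n^h/\binom nh\le h^h$. So it is enough to prove that, for all $I$ and all weights,
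\begin{equation}\label{claim}
\|F-\E F\|_a^2\le C\sum_kw_k^2(1+|\theta_k|)^{2h-2}.
\end{equation}
We use induction on $h$, through the bound
\begin{equation}\label{hyp}
\|e_{h-1,k}(I)\|_a\le C(1+|\theta_k|)^{h-1}\qquad\text{for all $I$ and $k$}.
\end{equation}
For $h=1$ this holds because $e_{0,k}=1$. For $h>1$ it follows from Eq.~\eqref{claim} at order $h-1$ with a single nonzero weight, since $|\E e_{h-1,k}(I)|\le|\theta_k|^{h-1}$.

Let $\G_i$ be generated by the first $i$ observations, and let $D_i=\E(F\mid\G_i)-\E(F\mid\G_{i-1})$. Then $F-\E F=\sum_iD_i$, and $D_i=0$ for $i\notin I$. For $i\in I$,
\[
e_{h,k}(I)=n^{-1/2}Y_i\psi_{j,k}(X_i)\,e_{h-1,k}(I\setminus\{i\})+e_{h,k}(I\setminus\{i\}).
\]
Put $G_{i,k}=\E\{e_{h-1,k}(I\setminus\{i\})\mid\G_{i-1}\}$. By independence of the observations,
\[
D_i=n^{-1/2}\bigl[Y_ig_i(X_i)-\E\{Y_ig_i(X_i)\mid\G_{i-1}\}\bigr],
\qquad g_i=\sum_kw_kG_{i,k}\psi_{j,k}.
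\]
The function $g_i$ is $\G_{i-1}$-measurable. Let $V_i=(\sum_kw_k^2G_{i,k}^2)^{1/2}$. For $\nu\in\{2,a\}$ we apply in turn Eq.~\eqref{noise}, Eq.~\eqref{synth} with $\|\cdot\|_{\ell_\nu}\le\|\cdot\|_{\ell_2}$, and $N\le n$:
\[
\E(|D_i|^\nu\mid\G_{i-1})\le Cn^{-\nu/2}\|g_i\|_{L^\nu}^\nu\le Cn^{-\nu/2}N^{\nu/2-1}V_i^\nu\le CV_i^\nu/n .
\]
Finally, by Minkowski's inequality, Jensen's inequality and Eq.~\eqref{hyp},
\[
\|V_i\|_a^2\le\sum_kw_k^2\|G_{i,k}\|_a^2\le C\sum_kw_k^2(1+|\theta_k|)^{2h-2}.
\]
Lemma~\ref{mart} now gives Eq.~\eqref{claim}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{select}]
For even $h\le m$, let $S_h=\sum_ku_{h,k}=n^{h/2}\hTheta_j(h)$. Thus $S_0=t_0$. For $h\ge2$, Proposition~\ref{moment} and Eq.~\eqref{norms} give
\[
\|S_h-t_h\|_a^2\le C(N+t_{2h-2})\le C(N+t_h^{2-2/h}).
\]
By Markov's inequality, for each fixed $a\ge1$ and every positive $x\ge t_h$,
\begin{equation}\label{tail}
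\Pr(|S_h-t_h|\ge x/2)\le C\bigl(\sqrt N/x+x^{-1/h}\bigr)^a .
\end{equation}

\medskip\noindent\emph{Even $p$.}
Here $\tau_j=\mathbf 1\{S_p\ge N\}$. For $h=p$ and $x\ge N$, the right side of Eq.~\eqref{tail} is at most $Cx^{-a/p}$. Claim (a) is trivial if $t_p<2N$. Otherwise $\tau_j=0$ forces $|S_p-t_p|\ge t_p/2$, and we take $x=t_p$ and $a=p$. For (b), let $\eta=1/2$. Then $\tau_j=1$ forces $|S_p-t_p|\ge N/2$, and we take $x=N$ and $a=2p^2$. This completes the proof of Theorem~\ref{main} for even $p$.

\medskip\noindent\emph{Other $p$, statistic \eqref{interp}.}
Here $\tau_j=\mathbf 1\{(S_{m-2})_+^\delta(S_m)_+^{1-\delta}\ge N\}$.

(a) We may assume that $t_p=\mu^pN\ge2N$. H\"older's inequality gives $t_{m-2}^\delta t_m^{1-\delta}\ge t_p$. So $\tau_j=0$ forces $S_h<t_h/2$ for some nonzero $h\in\{m-2,m\}$. Such an $h$ satisfies $2h\ge p$, whence $t_h^2\ge t_{2h}\ge c\mu^{2h}N$ by Eq.~\eqref{norms}. Eq.~\eqref{tail} with $x=t_h$ and $a=p$ therefore gives $\Pr(\tau_j=0)\le C\mu^{-p}=CN/t_p$.

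(b) Let $L=1+\sup_jK_jB^{-dj}$, and choose $\eta\in(0,1)$ with $2L^\delta\eta^{1-\delta}\le1$. If $t_m\le\eta N$, then $t_{m-2}\le K_j+t_m\le LN$. On the other hand, $\tau_j=1$ forces $|S_{m-2}|\ge2LN$ or $|S_m|\ge2\eta N$. The first event is empty if $m=2$. Apply Eq.~\eqref{tail} with $a=2pm$, and with $x=LN$ and $x=\eta N$ respectively.

\medskip\noindent\emph{Other $p$, statistic \eqref{modified}.}
Here $\tau_j=\mathbf 1\{\sum_k\varphi(u_{m,k})\ge N\}$, where $\varphi(u)=u$ for $u\le1$ and $\varphi(u)=u^{p/m}$ for $u\ge1$. The function $\varphi$ is increasing, concave and $1$-Lipschitz, and $u^{p/m}-1\le\varphi(u)\le u^{p/m}$ for $u\ge0$.

(a) Let $\chi_k=|u_{m,k}-\theta_k^m|/(1+|\theta_k|)^{m-1}$. Proposition~\ref{moment} gives $\E\chi_k^m\le C$. By Young's inequality, $u_{m,k}\ge\theta_k^m/2-C(1+\chi_k^m)$, and hence
\[
\varphi(u_{m,k})\ge|\theta_k|^p/2-C(1+\chi_k^m).
\]
Summing over $k$ shows that $(1-\tau_j)t_p\le2N+C\sum_k(1+\chi_k^m)$. Now take expectations.

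(b) Let $\eta=1/2$, and let $w_k$ be the right derivative of $\varphi$ at $\theta_k^m$, so that $0\le w_k\le C(1+|\theta_k|)^{p-m}$. By concavity,
\[
\sum_k\varphi(u_{m,k})\le t_p+T,\qquad T=\sum_kw_k(u_{m,k}-\theta_k^m).
\]
Thus $\tau_j=1$ forces $T\ge N/2$. By Proposition~\ref{moment}, and since $2p-1\ge p$,
\[
\|T\|_a^2\le C\sum_k(1+|\theta_k|)^{2p-1}\le C\Bigl\{\sum_k(1+|\theta_k|)^p\Bigr\}^{2-1/p}\le CN^{2-1/p}.
\]
Markov's inequality with $a=4p^2$ finishes the proof.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\omega=n^{-\alpha}$, and let $j$ be the largest integer with $\omega(N/n)^{1/2}\le c_0B^{-js}$. Here $\alpha,c_0>0$ are small constants. Then $N\approx n^{(1+2\alpha)d/(2s+d)}$. Since $r<m$, we can fix $\alpha$ so small that, as $n\to\infty$,
\begin{equation}\label{limits}
N/n\to0,\qquad\omega^m\sqrt N\to\infty,\qquad\omega^pN^{(1-\delta)(m/r-1)}\to\infty .
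\end{equation}
In particular, $j+1\le J_n$ for large $n$.

\medskip\noindent\emph{The function.}
Put $w_1=\omega N^{1/r}$ and $w_k=\omega$ for $k\ge2$. Let
\[
f=n^{-1/2}\sum_k\zeta_kw_k\psi_{j,k},
\]
with signs $\zeta_k=\pm1$ chosen to maximize $\|f\|_{L^2}$. By Eq.~\eqref{synth},
\[
\|f\|_{L^r}\le C\omega(N/n)^{1/2}\le Cc_0B^{-js},\qquad\|f\|_{L^\infty}\le Cc_0B^{-j(s-d/r)}\le Cc_0 .
\]
The coefficients of $f$ vanish outside the levels $j-1,j,j+1$. By Eq.~\eqref{anal}, its Besov norm is therefore at most $Cc_0$. These constants $C$ do not depend on $c_0$, so we can fix $c_0$ such that $f\in\F$.

\medskip\noindent\emph{Level $j$ is kept.}
Reversing the sign $\zeta_k$ cannot increase $\|f\|_{L^2}^2$. Expanding the square gives $\zeta_k\theta_k\ge w_k\|\psi_{j,k}\|_{L^2}^2\ge cw_k$. Consequently,
\[
t_{m-2}\ge c\,\omega^{m-2}N,\qquad t_m\ge c\,\omega^mN^{m/r}.
\]
By Eq.~\eqref{limits}, $t_{m-2}^\delta t_m^{1-\delta}/N\to\infty$, and $t_h/\sqrt N\to\infty$ for $h\in\{m-2,m\}$. Eq.~\eqref{tail} with $x=t_h$, together with $S_0=t_0$, shows that $S_h\ge t_h/2$ for both values of $h$ with probability tending to one. Hence $\Pr(\tau_j=1)\to1$.

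\medskip\noindent\emph{The cost of keeping it.}
Needlet levels overlap, so we must check that the other levels cannot cancel the noise at level $j$. Let
\[
H_{j'}=\sum_k(\hbeta_{j',k}-\beta_{j',k})\psi_{j',k},\qquad H=\sum_{j'\le J_n}\tau_{j'}H_{j'} .
\]
Since $f$ occupies three levels, Eqs.~\eqref{synth} and \eqref{anal} give
\begin{equation}\label{signal}
\|\hat f_n-f-H\|_{L^1}\le C\|f\|_{L^1}\le C\omega(N/n)^{1/2}.
\end{equation}
By Eq.~\eqref{kernel}, $H_{j'}=\sum_\ell b^2(\ell/B^{j'})Q_\ell$, where $Q_\ell\in\mathcal H_\ell$ is $n^{-1}\sum_iY_iP_\ell(\cdot,X_i)$ minus its expectation. It follows that $\langle H_{j'},H_j\rangle\ge0$ for all $j'$. Conditioning on the $X_i$ shows that $\E\|Q_\ell\|_{L^2}^2\ge\sigma^2n^{-1}\dim\mathcal H_\ell$, and so $\E\|H_j\|_{L^2}^2\ge cN/n$ for large $n$. Also, $\E\|H_{j'}\|_{L^2}^4\le C(N/n)^2$ for $|j'-j|\le1$, by Eqs.~\eqref{synth} and \eqref{coef}.

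Put $y_k=\sqrt n\,\langle H,\psi_{j,k}\rangle$ and $z_k=\sqrt n\,(\hbeta_{j,k}-\beta_{j,k})$. For large $n$,
\[
\E\sum_ky_kz_k=n\,\E\langle H,H_j\rangle\ge n\,\E\bigl(\tau_j\|H_j\|_{L^2}^2\bigr)\ge cN-CN\Pr(\tau_j=0)^{1/2}\ge cN/2 .
\]
Only the levels $j-1,j,j+1$ contribute to $y_k$, so $\E\sum_ky_k^2\le CN$ by Eq.~\eqref{anal}. Moreover, $\E\sum_kz_k^4\le CN$ by Eq.~\eqref{coef}. H\"older's inequality
\[
\E\sum_ky_kz_k\le\Bigl(\E\sum_k|y_k|\Bigr)^{1/2}\Bigl(\E\sum_ky_k^2\Bigr)^{1/4}\Bigl(\E\sum_kz_k^4\Bigr)^{1/4}
\]
now yields $\E\sum_k|y_k|\ge cN$. By Eq.~\eqref{anal} with $a=1$, we get $\E\|H\|_{L^1}\ge c(N/n)^{1/2}$. Since $\omega\to0$, Eq.~\eqref{signal} and Jensen's inequality give
\[
\E\|\hat f_n-f\|_{L^p}^p\ge c(N/n)^{p/2}\ge cn^{\gamma-sp/(2s+d)},\qquad\gamma=\frac{\alpha dp}{2s+d}.\qedhere
\]
\end{proof}

\end{document}
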